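\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSigma}{\bm{\Sigma}}

\title{Normality for RandALO: A short proof from scratch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RandALO risk estimator probes the diagonal of a model's Jacobian with a few random sign vectors. Its design rests on a theorem of Nobel, LeJeune, and Cand\`es: for generalized ridge regression in high dimensions, the probing errors are asymptotically normal and uncorrelated, with explicit variances. The original proof calls on sub-exponential Hanson--Wright inequalities, deterministic equivalents and their derivatives, and a bound on the smallest singular value. We give a short proof that needs none of these. Its only probabilistic estimate on the data is a moment inequality, which we derive from the binomial theorem. The argument gives the full theorem, for all coordinates at once, and requires only independent entries with sixteen bounded moments.
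\end{abstract}

\section{Introduction}

Tuning a high-dimensional model requires an estimate of its risk on new data. Leave-one-out cross-validation gives an accurate estimate but refits the model once per sample. Approximate leave-one-out (ALO) avoids the refitting by correcting each prediction with one diagonal entry of the model's Jacobian \citep{rad2020}. Even this diagonal is expensive for a large dataset, so the RandALO method of \citet{nobel2024} estimates it from a small number $m$ of products with random sign vectors.

When $m$ is fixed, the resulting noise does not disappear as the problem grows, and RandALO has to correct for it. The corrections are guided by Theorem~1 of \citet{nobel2024}, which says that for generalized ridge regression on elliptical data, the noise is asymptotically Gaussian and uncorrelated across samples. Their proof, the only one we know of, relies on several substantial results from random matrix theory.

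In this work, we show that those results can be dispensed with. The variance in the theorem is expressed through traces of the \emph{observed} data, so the limits of these traces never need to be identified. It is enough to know that they barely move when a sample is deleted and that they stay away from zero. The first fact is a rank count, and the second follows from the Cauchy--Schwarz inequality.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a self-contained proof of the normality and decorrelation theorem (Theorem~\ref{thm:main}, proved in Appendix~\ref{sec:proof}), using only textbook linear algebra and probability.
\item The same proof replaces i.i.d.\ sub-exponential entries by independent entries with bounded sixteenth moments, and it yields one event of probability one that serves all coordinates.
\item We bypass two estimates in the original argument that do not hold as written (Section~\ref{sec:estimates}). In particular, square and nearly square data matrices need no special treatment.
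\end{enumerate}

\subsection{Related work}

The diagonal estimator is due to \citet{bekas2007}, who built on the trace estimator of \citet{hutchinson1989}. For a fixed matrix, its error has been bounded by \citet{baston2022}, \citet{hallman2022}, and \citet{dharangutte2022}. The Gaussian limit studied here is due to \citet{nobel2024}. We keep three ideas from their proof: viewing the error as a weighted sum of signs, pulling one sample out of the inverse, and computing the covariance directly.

The diagonal of the Jacobian has also been studied for its own role in cross-validation. For ridge regression with identically distributed samples, it is close to its average \citep{patil2021}, and \citet[Lemma~C.6]{dang2026} show the same, in probability, for the squared Jacobian. \citet{bellec2025} treats general convex penalties under Gaussian designs, and uses the same standard change of variables with which our proof begins.

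Our tools are classical. Combining rank-one updates with concentration of quadratic forms goes back to \citet{marchenko1967}, and the stability of resolvent traces under such updates appears in \citet{silverstein1995}. Lemma~\ref{lem:moment} is, up to its constant, a case of an inequality of \citet{whittle1960}; see also \citet[Lemma~B.26]{bai2010}. We prove it through a martingale inequality known with better constants \citep{rio2009}, by an induction modeled on the usual proof of Bonami's lemma \citep[Chapter~9]{odonnell2014}. Our contribution is the reduction of the whole theorem to this one inequality. None of the cited results is assumed in the proof.

\section{Randomized diagonal estimation for ridge models}

Let $\mX\in\reals^{n\times p}$ have rows $\vx_1^\top,\dots,\vx_n^\top$, and let $\mG$ be a positive definite penalty matrix. Generalized ridge regression maps labels to fitted values through the symmetric matrix
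\begin{equation}
\mJ=\mX\mR\mX^\top,\qquad\text{where}\qquad \mR=(\mX^\top\mX+\mG)^{-1}.
\end{equation}
This is the Jacobian denoted $\widetilde{\mJ}$ by \citet{nobel2024}. Draw $\vw_1,\dots,\vw_m$ uniformly from $\{\pm1\}^n$, independently of each other and of $\mX$. The diagonal of $\mJ$ is estimated by $\bm\mu=\frac1m\sum_{k=1}^m(\mJ\vw_k)\odot\vw_k$, where $\odot$ multiplies entry by entry. The error in coordinate $i$ is
\begin{equation}\label{eq:error}
\mu_i-J_{ii}=\frac1m\sum_{k=1}^m\sum_{j\ne i}J_{ij}\,w_{ki}w_{kj}.
\end{equation}
For fixed $i$, the $m(n-1)$ products $w_{ki}w_{kj}$ are independent uniform signs, as one sees by conditioning on $w_{1i},\dots,w_{mi}$. Given $\mX$, the error is therefore governed by the off-diagonal part of row $i$ of $\mJ$. We need to find the length of this vector and show that each of its entries is small in comparison.

\section{Asymptotic normality and decorrelation}

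Throughout, $n\to\infty$ and $p=p(n)$ satisfies $0<\liminf n/p\le\limsup n/p<\infty$. All matrices depend on $n$, and no relation between different values of $n$ is assumed. The constants $0<a\le b<\infty$ and $K<\infty$ do not depend on $n$.

\begin{theorem}\label{thm:main}
Let $\mX=\mT^{1/2}\mZ\mSigma^{1/2}$, where
\begin{itemize}
\item $\mZ\in\reals^{n\times p}$ has independent entries with mean $0$, variance $1$, and $\E|Z_{ik}|^{16}\le K^{16}$;
\item $\mT=\diag(t_1,\dots,t_n)$ is deterministic, with every $t_i\in[a,b]$;
\item $\mSigma$ and $\mG$ are deterministic and positive definite, and the spectrum of $n\mG^{-1/2}\mSigma\mG^{-1/2}$ lies in $[a,b]$.
\end{itemize}
Define
\[
\eta=\tr[\mSigma\mR],\qquad \nu=\tr[\mSigma\mR\mX^\top\mX\mR],\qquad s_i=\frac{\sqrt{t_i\nu}}{1+t_i\eta}.
\]
Then with probability one, for every $m\in\mathbb N$ and all indices $i\ne j$ in $[n]$, which may vary with $n$,
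\begin{equation}\label{eq:main}
\frac{\mu_i-J_{ii}}{s_i}\,\Big|\,\mX\xrightarrow{\mathrm d}\mathcal N\big(0,\tfrac1m\big)
\qquad\text{and}\qquad
\E\big[(\mu_i-J_{ii})(\mu_j-J_{jj})\,\big|\,\mX\big]\to0.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A change of variables makes $\mSigma=\mI$. Once sample $i$ is pulled out of the inverse, every quantity we need is built from quadratic forms in row $i$ of $\mZ$. The matrices of these forms are independent of that row and lie between $\mathbf 0$ and $(b/n)\mI$, so one eighth-moment bound replaces all the forms by traces simultaneously. Putting the sample back is a perturbation of rank at most two, which moves the traces by $O(1/n)$. Two uses of Cauchy--Schwarz keep $\nu$ away from zero. The characteristic function of \eqref{eq:error} is a product of cosines, and its limit can then be read off. The complete proof is in Appendix~\ref{sec:proof}.
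\end{proof}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{nobel2024}. There the entries of $\mZ$ are i.i.d.\ and $\alpha$-sub-exponential, meaning that $\E\exp(|Z_{11}/L|^\alpha)\le2$ for some $L>0$. This bounds the sixteenth moment because $x^{16}\le C_\alpha\exp(|x|^\alpha)$. Their $\mSigma$ and $\mG$ are described as positive semidefinite, but the condition on $n\mG^{-1/2}\mSigma\mG^{-1/2}$ forces both to be invertible.

\subsection{Comparing the proofs: Ingredients}

Table~\ref{tab:compare} lists how each proof handles the five tasks involved in establishing normality. The largest savings are in the third and fourth rows, where a few lines of linear algebra take the place of limit theorems for random matrices.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.22\linewidth}p{0.38\linewidth}p{0.30\linewidth}}
\toprule
Task & \citet{nobel2024} & This paper\\
\midrule
Concentration & Sub-exponential Hanson--Wright inequality \citep{gotze2021} & Lemma~\ref{lem:moment}, proved here\\
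\addlinespace
Off-diagonal entries & Leaving out two samples, and a bilinear Hanson--Wright inequality & Covered by the same application of Lemma~\ref{lem:moment}\\
\addlinespace
Restoring sample $i$ & Deterministic equivalents \citep{rubio2011} and their derivatives \citep{dobriban2020} & A rank count\\
\addlinespace
Lower bound on $\nu$ & Smallest singular value of the data & Cauchy--Schwarz\\
\addlinespace
Gaussian limit & Lyapunov's central limit theorem & A product of cosines\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Comparing the proofs: Two estimates we avoid}\label{sec:estimates}

The original argument (Appendix~B of the arXiv preprint) bounds the Frobenius norm of a leave-one-out resolvent by $C/n$. That is the order of its operator norm. Its trace is of order one, so its Frobenius norm is of order $n^{-1/2}$. This slip can be repaired by adjusting the thresholds in the tail bounds.

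The argument also bounds the smallest singular value of $\mZ$, with one row deleted, from below by $c\sqrt n$. The hypotheses allow $p=n-1$ and Gaussian entries, and in that case this singular value is of order $n^{-1/2}$ \citep{rudelson2008}. The theorem itself is unaffected, since $\nu$ is a sum over the whole spectrum and does not depend on the behavior at its edge. We bound this sum directly in \eqref{eq:lower}.

\section{Discussion}

We have shown that the Gaussian noise model behind RandALO follows from one moment inequality and elementary facts about rank-one updates. The sixteen moments were chosen so that a single crude sum controls all $O(n^2)$ quadratic forms, and we do not claim that this number is optimal. Like the original theorem, ours takes the penalty matrix to be deterministic. For general losses and regularizers, the Hessians depend on the fitted model and hence on every sample, and the independence used in our proof would need a substitute.

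\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We start with the moment inequality. For a random variable $\xi$, write $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$.

\begin{lemma}\label{lem:moment}
Let $\vz\in\reals^p$ have independent coordinates with mean $0$, variance $1$, and $\|z_k\|_{L^{16}}\le K$. For every deterministic symmetric matrix $\mM$,
\[
\|\vz^\top\mM\vz-\tr\mM\|_{L^8}\le144K^2\|\mM\|_F.
\]
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|$ is the $L^8$ norm. For real $s,d$ and $2\le r\le8$ we have $|s|^{8-r}|d|^r\le s^6d^2+d^8$, so the binomial theorem gives $(s+d)^8\le s^8+8s^7d+256(s^6d^2+d^8)$. If $S,D\in L^8$ and $\E[D\,|\,S]=0$, then taking expectations and using H\"older's inequality,
\[
\|S+D\|^8\le\|S\|^8+256\|S\|^6\|D\|^2+256\|D\|^8\le\big(\|S\|^2+64\|D\|^2\big)^4.
\]
By induction, any martingale differences $D_k\in L^8$ satisfy
\begin{equation}\label{eq:martingale}
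\Big\|\sum_kD_k\Big\|\le8\Big(\sum_k\|D_k\|^2\Big)^{1/2}.
\end{equation}
Now $\vz^\top\mM\vz-\tr\mM$ is the sum of the martingale differences $D_k=M_{kk}(z_k^2-1)+2z_k\sum_{l<k}M_{kl}z_l$. Let $\rho_k$ be the Euclidean norm of row $k$ of $\mM$. By \eqref{eq:martingale}, the inner sum has norm at most $8K\rho_k$. It is independent of $z_k$, and $K\ge1$, so $\|D_k\|\le2K^2\rho_k+16K^2\rho_k=18K^2\rho_k$. A second use of \eqref{eq:martingale} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $(\mX,\mG,\mSigma)$ by $(\mX\mSigma^{-1/2},\mSigma^{-1/2}\mG\mSigma^{-1/2},\mI)$ turns $\mR$ into $\mSigma^{1/2}\mR\mSigma^{1/2}$. It preserves $\mJ$, $\eta$, $\nu$, and the spectrum in the hypothesis. We may therefore assume that $\mSigma=\mI$. Writing $\vz_i^\top$ for row $i$ of $\mZ$ and $\mB=\mR\mX^\top\mX\mR=\mR-\mR\mG\mR$, we then have
\[
\vx_i=\sqrt{t_i}\,\vz_i,\qquad \frac nb\mI\preceq\mG\preceq\frac na\mI,\qquad \eta=\tr\mR,\qquad \nu=\tr\mB.
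\]

\medskip\noindent\textbf{Step 1: Leaving out a sample.}
For $j\ne i$, define
\[
\mR_i=\Big(\mG+\sum_{l\ne i}\vx_l\vx_l^\top\Big)^{-1},\qquad
\mB_{ij}=\mR_i\vx_j\vx_j^\top\mR_i,\qquad
\mB_i=\sum_{j\ne i}\mB_{ij}=\mR_i-\mR_i\mG\mR_i.
\]
These $p\times p$ matrices are independent of $\vz_i$ and satisfy
\begin{equation}\label{eq:chain}
\mathbf 0\preceq\mB_{ij}\preceq\mB_i\preceq\mR_i\preceq\frac bn\mI.
\end{equation}
In the same way, $\mathbf 0\preceq\mB\preceq\mR\preceq\frac bn\mI$. Since $\mR^{-1}-\mR_i^{-1}=\vx_i\vx_i^\top$, we have
\begin{equation}\label{eq:rankone}
\mR_i-\mR=\mR\vx_i\vx_i^\top\mR_i.
\end{equation}
Applying both sides to $\vx_i$ gives $\mR_i\vx_i=(1+c_i)\mR\vx_i$, where $c_i=t_i\vz_i^\top\mR_i\vz_i\ge0$. Hence
\begin{equation}\label{eq:entries}
J_{ii}=\frac{c_i}{1+c_i}
\qquad\text{and}\qquad
J_{ij}^2=\frac{t_i\,\vz_i^\top\mB_{ij}\vz_i}{(1+c_i)^2}\quad(j\ne i).
\end{equation}

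\medskip\noindent\textbf{Step 2: Replacing quadratic forms by traces.}
Let $\delta_n$ be the maximum of $|\vz_i^\top\mM\vz_i-\tr\mM|$ over all $i\in[n]$ and the $n+2$ matrices $\mM=\mB_{ij}$ ($j\ne i$), $\mB_i$, $\mR_i$, $\frac bn\mI$. By \eqref{eq:chain}, each has $\|\mM\|_F\le b\sqrt p/n$. Bounding the maximum by a sum and applying Lemma~\ref{lem:moment} conditionally on the rows other than $\vz_i$,
\[
\E\,\delta_n^8\le n(n+2)\Big(\frac{144K^2b\sqrt p}{n}\Big)^8=O(n^{-2}).
\]
Thus $\sum_n\delta_n^8$ has finite expectation, and $\delta_n\to0$ almost surely. Fix any realization of the data for which $\delta_n\to0$. From here on only the signs are random, and every $o(\cdot)$ and $O(\cdot)$ is uniform in $i$ and $j\ne i$.

\medskip\noindent\textbf{Step 3: Restoring the sample.}
By \eqref{eq:rankone}, $\mR_i-\mR$ has rank at most one, and so
\[
\mB_i-\mB=(\mR_i-\mR)(\mI-\mG\mR_i)-\mR\mG(\mR_i-\mR)
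\]
has rank at most two. Also $\mB_{ij}$ has rank at most one. All three matrices lie between $-\frac bn\mI$ and $\frac bn\mI$, so their traces are at most $2b/n$ in absolute value. Together with Step~2, this gives
\begin{equation}\label{eq:forms}
c_i=t_i\eta+o(1),\qquad
\vz_i^\top\mB_i\vz_i=\nu+o(1),\qquad
\vz_i^\top\mB_{ij}\vz_i=o(1),\qquad
\|\vx_i\|_2^2=t_ip+o(n)=O(n),
\end{equation}
where the last estimate comes from $\mM=\frac bn\mI$.

\medskip\noindent\textbf{Step 4: Keeping $\nu$ away from zero.}
Cauchy--Schwarz gives $p^2\le\tr\mR\cdot\tr\mR^{-1}$ and $J_{ii}=\vx_i^\top\mR\vx_i\le\|\vx_i\|_2\|\mR\vx_i\|_2$. Therefore
\begin{equation}\label{eq:lower}
\eta\ge\frac{p^2}{\tr\mG+\sum_i\|\vx_i\|_2^2}
\qquad\text{and}\qquad
\nu=\sum_i\|\mR\vx_i\|_2^2\ge\frac{n\min_iJ_{ii}^2}{\max_i\|\vx_i\|_2^2}.
\end{equation}
The first denominator is $O(n^2)$, so $\liminf\eta>0$. By \eqref{eq:entries}, \eqref{eq:forms}, and $t_i\ge a$, it follows that $\liminf\min_iJ_{ii}>0$. The second denominator is positive for large $n$ and is $O(n)$, so $\liminf\nu>0$.

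\medskip\noindent\textbf{Step 5: Averaging over the signs.}
Put $\theta_{ij}=J_{ij}/s_i$ for $j\ne i$. By \eqref{eq:entries},
\[
\theta_{ij}^2=\Big(\frac{1+t_i\eta}{1+c_i}\Big)^2\,\frac{\vz_i^\top\mB_{ij}\vz_i}{\nu}.
\]
Since $\sum_{j\ne i}\mB_{ij}=\mB_i$, the estimates \eqref{eq:forms} and Step~4 show that $\sum_{j\ne i}\theta_{ij}^2\to1$ and $\max_{j\ne i}|\theta_{ij}|\to0$, uniformly in $i$. The signs $w_{ki}w_{kj}$ in \eqref{eq:error} are independent, and $\log\cos x=-(1+o(1))x^2/2$ as $x\to0$. Hence for every $m\in\mathbb N$ and $u\in\reals$,
\[
\E\Big[\exp\Big(\sqrt{-1}\,u\,\frac{\mu_i-J_{ii}}{s_i}\Big)\,\Big|\,\mX\Big]
=\prod_{j\ne i}\cos^m\Big(\frac{u\theta_{ij}}m\Big)\longrightarrow e^{-u^2/(2m)}.
\]
By L\'evy's continuity theorem, this proves the first limit in \eqref{eq:main}.

Finally, let $i\ne j$ and multiply the expansions \eqref{eq:error} for $i$ and $j$. Terms that involve two different vectors $\vw_k$ have mean zero. A product $w_{ki}w_{kl}w_{kj}w_{kr}$ with $l\ne i$ and $r\ne j$ also has mean zero, unless $l=j$ and $r=i$. So by \eqref{eq:entries} and \eqref{eq:forms},
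\[
\E\big[(\mu_i-J_{ii})(\mu_j-J_{jj})\,\big|\,\mX\big]=\frac{J_{ij}^2}{m}\le b\,\vz_i^\top\mB_{ij}\vz_i\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
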